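# A Curvature Law for the Capacity of Decentralized Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized attribution gives each user of a generative model a verifier that should accept that user's outputs and reject everything else. We ask how many users $N^*$ can be served in $\mathbb R^d$ when outputs may move by $\varepsilon$ and decisions must be certified against post-processing of size $r$. Verifiers are signs of 1-Lipschitz scores with Hessian at least $-KI$, and may have any size. The case $K=0$ already allows each user any number of linear keys. Let $J$ be the Fisher information of the data. In a high-dimensional regime with $r/\varepsilon<1/2$ fixed and $\log N^*=o(d)$, we prove that Gaussian data satisfy

$$\log N^*=(1+o(1))\max_{0<v\le1}\frac{\varepsilon v-2r}{v^2}\Big(Kd+\sqrt{(1-v^2)J}\Big).$$

For log-concave data of condition number $\kappa$ and small $r/\varepsilon$, the answer in the same regime is $\varepsilon^2(Kd+\sqrt J)/(8r)$, up to a relative error $24\sqrt\kappa\,r/\varepsilon+o(1)$. When curvature dominates and $r/\varepsilon<1/4$, the constant $1/8$ is exact for every Gaussian-smoothed data distribution. The upper bounds also hold for centralized decoders with such scores, while the lower bounds use independently drawn keys. The constructions are not computationally efficient.

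## 1 Introduction

When copies of a generative model are distributed to many users, one often needs to know which copy produced a given piece of content. A classifier trained on a fixed collection of models [3] must be rebuilt as the collection grows. The decentralized protocol of [1, 2] avoids this by assigning each user a linear key. Its analysis recommends keys that are orthogonal or opposite, which allows at most $2d$ users. The published version [2] leaves open both the capacity of keys and the treatment of nonlinear verifiers.

Classical watermarking capacities [4, 5, 6] allow decoders of arbitrary shape. They do not say which property of a verifier lets it serve many users, or how much is lost when it must be smooth or assembled from linear tests. We show that a single budget controls the answer: the average Laplacian available to the verifier's score. Part of this budget comes from the curvature allowed to the verifier, and the rest comes from the geometry of the data.

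**Problem formulation** Let $X\sim P$ be an output of the root model, whose law is also that of the authentic data. The model of user $i$ outputs a random vector $X_i$, coupled to $X$ so that $\|X_i-X\|\le\varepsilon$. The verifier of user $i$ is $\operatorname{sign}f_i$, where the *score* $f_i$ belongs to

$$\mathcal F_K=\{f:\mathbb R^d\to\mathbb R\;:\;f\text{ is 1-Lipschitz and }f+\tfrac K2\|\cdot\|^2\text{ is convex}\}.$$

We require *robust distinguishability*,

$$\Pr[f_j(X)\le-r\text{ for all }j]\ge1-\delta,\tag{1}$$

and, for every user $i$, *robust attributability*,

$$\Pr[f_i(X_i)\ge r\text{ and }f_j(X_i)\le-r\text{ for all }j\ne i]\ge1-\delta.\tag{2}$$

On these events, no perturbation of norm less than $r$ changes any decision. Condition (2) is the one-hot criterion of [2] with a margin. The *capacity* $N^*$ is the largest number of users for which (1) and (2) can be met. The error level $\delta\in(0,1)$ is fixed throughout.

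**Example:** $\mathcal F_0$ contains the linear verifiers of [1]. It also contains the signed distance to any closed convex set other than $\emptyset$ and $\mathbb R^d$. It therefore covers every verifier that accepts when at least one of its linear keys fires, with $r$ the true Euclidean margin. The class $\mathcal F_K$ contains every twice differentiable 1-Lipschitz network with Hessian norm at most $K$, whatever its width and depth.

We study the following question: *How many users can verifiers of a given curvature attribute, and which keys attain that number?*

**Contributions**

1. We prove a nonasymptotic upper bound on $N^*$ for every density $e^{-U}$ with $\nabla^2U$ bounded above. It applies to centralized decoding as well (Theorem 1).
2. In the regime (5) below, we determine the capacity to first order for Gaussian data (Theorem 2). For well-conditioned log-concave data we determine it up to an error that vanishes with $r/\varepsilon$ (Theorem 3).
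3. When curvature dominates, we obtain the first-order capacity for arbitrary Gaussian-smoothed data (Corollary 1).
4. We attain these rates with independent keys. Each model and each verifier uses only its own key.

**Notations** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\rho=r/\varepsilon$. For a density $e^{-U}$, the Fisher information is $J=\mathbb E\|\nabla U(X)\|^2$, and $\Lambda$ denotes a constant with $\nabla^2U\preceq\Lambda I$. Asymptotic statements refer to sequences of problems, and $a\ll b$ means $a/b\to0$.

## 2 Capacity, Curvature, and Generation Quality

### 2.1 A toy case

Suppose the keys make no use of the data distribution. Each user receives a random set of centers, and the user's model moves $X$ toward the nearest one. The score places a quadratic bump on every center. This gives the following bound (proof in Appendix A).

**Proposition 1.** *(Toy case) Let $P$ be any distribution on $\mathbb R^d$. If $K>0$ and $16\rho^2+4Kr\le1$, then*

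$$N^*\ge\left\lfloor\frac{\delta}{20\log(10/\delta)}\Big(1+\frac{K\varepsilon^2}{4r}\Big)^{d/2}\right\rfloor.\tag{3}$$

For $K\varepsilon^2\ll r$, the exponent is approximately $Kd\,\varepsilon^2/(8r)$. We will see that the coefficient $\varepsilon^2/(8r)$ is optimal, and that data-dependent keys obtain a further term even when $K=0$.

### 2.2 A more realistic case

For a smooth $f\in\mathcal F_K$ and a regular density, integration by parts gives

$$\mathbb E\,\Delta\big(f+\tfrac K2\|\cdot\|^2\big)(X)=Kd+\mathbb E\langle\nabla f(X),\nabla U(X)\rangle\le Kd+\sqrt J.$$

This identifies the budget. It does not yet bound the capacity, because the users' outputs may lie on a set of $P$-measure zero. The next theorem handles arbitrary outputs (proof in Appendix C).

**Theorem 1.** *(Upper bound) Let $P$ have density $e^{-U}$ with $U\in C^2$ and $\nabla^2U\preceq\Lambda I$. Let $f_1,\dots,f_N\in\mathcal F_K$. Suppose that for each $i$, with probability at least $\alpha>0$,*

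$$\|X_i-X\|\le\varepsilon\quad\text{and}\quad f_i(X_i)\ge f_j(X_i)+2r\ \text{ for all }j\ne i.$$

*Choose $S$ with $\Pr[\|\nabla U(X)\|>S]\le\alpha/2$. For $\gamma>0$, put $t=(1+\gamma)\varepsilon^2/(8r)$ and $\ell=t(1+K\varepsilon)/(1+Kt)$. Then*

$$\log N\le d\log(1+Kt)+S\ell+\frac{\Lambda\ell^2}{2}+\log\frac{2(1+\gamma)}{\alpha\gamma}.\tag{4}$$

**Remarks.** (1) The hypothesis follows from (2). It also covers a central decoder that selects the highest score with a gap of $2r$, and it does not require authentic data to be rejected.

(2) Only differences of scores enter the hypothesis. The bound therefore remains valid when an arbitrary common function is added to all scores.

Proposition 1 and Theorem 1 agree when curvature is the main resource (proof in Appendix C).

**Corollary 1.** *Let $P$ be any distribution convolved with $\mathcal N(0,\sigma^2I)$. Fix $\rho<1/4$, and suppose that $K\varepsilon\to0$, $K\sigma\sqrt d\to\infty$ and $K\varepsilon d\to\infty$. Then*

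$$\log N^*=(1+o(1))\,\frac{Kd\,\varepsilon^2}{8r}.$$

**Contribution of the data** To include $K=0$, we work in the regime

$$\rho\in(0,\tfrac12)\text{ fixed},\qquad K\varepsilon\to0,\qquad\sqrt{d/J}\ll\varepsilon\ll\sqrt J/\Lambda.\tag{5}$$

For $\mathcal N(0,\sigma^2I)$, the last condition reads $\sigma\ll\varepsilon\ll\sigma\sqrt d$. The total distortion is then large compared with one coordinate and small compared with the whole sample. The next two theorems are proved in Appendices E and F.

**Theorem 2.** *(Gaussian data) Let $P$ be Gaussian with nonsingular covariance $\Sigma$, so that $J=\operatorname{tr}\Sigma^{-1}$ and $\Lambda=\|\Sigma^{-1}\|$. Under (5), $\log N^*=(1+o(1))\,\mathcal C$, where*

$$\mathcal C=\max_{0<v\le1}\frac{\varepsilon v-2r}{v^2}\Big(Kd+\sqrt{(1-v^2)J}\Big).\tag{6}$$

*The upper bound also holds under the centralized hypothesis of Theorem 1, for every fixed $\alpha>0$.*

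**Theorem 3.** *(Log-concave data) Fix $\kappa\ge1$ and $\rho<1/(24\sqrt\kappa)$. Let $P$ have density $e^{-U}$, where $U\in C^2$ and $(\Lambda/\kappa)I\preceq\nabla^2U\preceq\Lambda I$. Under (5),*

$$1-24\rho\sqrt\kappa-o(1)\;\le\;\frac{8r\log N^*}{\varepsilon^2(Kd+\sqrt J)}\;\le\;1+o(1).$$

**Remarks.** (1) *Decentralization has no first-order cost.* In Theorem 2 and Corollary 1, independent keys perform as well as jointly designed scores in $\mathcal F_K$ with a central decoder.

(2) *The threshold is sharp.* The rates do not depend on $\delta$ or $\alpha$. In Theorem 2, if $\log N$ exceeds $\mathcal C$ by a fixed factor, then the success probability of the worst user tends to zero.

(3) *Positive rates are not determined.* Put $a=K\varepsilon^2/(4r)$. The curvature terms in (3) and (4) are $\frac d2\log(1+a)$ and, as $\gamma\to0$, $\frac d2\log(1+a+a^2/4)$. They are always within a factor of two, but they agree to first order only as $a\to0$.

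## 3 Implementation

Theorems 2 and 3 use the same construction. Choose $c,v\in(0,1)$ and a threshold $b$, and set

$$h(x)=\frac{c\,U(x)}{\sqrt J}+\frac K2\|x\|^2,\qquad\beta=\frac{Kd+c\sqrt J}{v^2}.\tag{7}$$

Let $h^*$ be the Legendre transform of $h$.

**Key generation.** A key is a Poisson process of pairs $(u,s)\in\mathbb R^d\times\mathbb R$ with intensity $du\,\beta e^{-\beta s}ds$. Different users receive independent keys. Each pair defines a *piece*

$$\varphi_{u,s}(x)=\langle u,x\rangle-h^*(u)-\tfrac K2\|x\|^2+s-b.$$

**Verifiers.** The quantity $\|\nabla\varphi(x)\|^2+2K(\varphi(x)+r)$ does not depend on $x$. Call a piece *retained* if this quantity is at most 1, and define

$$f_i=\max\Big\{-r,\ \sup_{\varphi\text{ retained in key }i}\varphi\Big\}.\tag{8}$$

A retained piece has gradient of norm at most 1 wherever it is at least $-r$. Hence $\max\{-r,\varphi\}\in\mathcal F_K$. The supremum is almost surely finite (Appendix D), so $f_i\in\mathcal F_K$. When $K=0$, every piece is a linear key with an offset.

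**Generative models.** Let $\pi_x$ be the probability density proportional to $\exp(\beta(\langle u,x\rangle-h^*(u)))$. Given $X$, the user finds the piece of their key that is highest at $X$, with parameter $u$, and outputs

$$X_i=X+\varepsilon\frac{\xi}{\|\xi\|},\qquad\xi=u-\int u'\,\pi_X(du').\tag{9}$$

For Gaussian data, the gradient of this piece at $X$ is $c\nabla U(X)/\sqrt J+\xi$. The first term is shared by all users. The second is private and has norm about $v$. The optimal choice has $c^2\approx1-v^2$, with $v\approx4\rho$ when $\rho$ is small. In that case the keys that different users activate on the same content are nearly parallel, and only their private components are nearly orthogonal.

## 4 Examples

**How much is gained over one linear key?** For $P=\mathcal N(0,\sigma^2I)$ under (5), the results give the following orders, with constants depending on $\rho$.

| Verifier of each user | Logarithm of the number of users |
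|---|---|
| One linear key | $O(\varepsilon^2/\sigma^2)$ |
| Any number of linear keys | $\Theta(\varepsilon\sqrt d/\sigma)$ |
| Any score in $\mathcal F_K$ | $\Theta(\varepsilon\sqrt d/\sigma+K\varepsilon d)$ |

The first row follows from a variant of Theorem 1 proved in Appendix C. If every score is a maximum of $m$ affine functions with slopes of norm at most 1, then (4) holds with $K=0$ and $S=\sigma^{-1}\sqrt{2\log(2m/\alpha)}$. The same variant shows that such scores need $m=e^{\Omega(d)}$ pieces to attain the second row.

**Which data admit more users?** For Gaussian data the relevant quantity is $\operatorname{tr}\Sigma^{-1}$, so directions of low variance contribute most. This gives a quantitative form to the preference in [1] for keys along which the data have small extent. The Cramér–Rao inequality gives $J\ge\operatorname{tr}\Sigma^{-1}$. Among the distributions of Theorem 3 with a given covariance, the Gaussian therefore has the smallest capacity in the limit of small $\rho$.

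## 5 Related Work

**Attribution of generative models.** The protocol and the capacity question come from [1, 2]. Those papers give sufficient conditions for one linear key per user and realize the perturbation by retraining. We allow any coupling within the distortion budget. Recent information-theoretic work [7, 8] treats attribution and multi-bit watermarking of discrete sequences. We know of no earlier capacity formula for convex or bounded-curvature scores under a worst-case margin.

**Digital watermarking.** Giving each message many codewords, and choosing among them according to the host, is the idea behind dirty-paper coding [4] and quantization index modulation [5]. Proposition 1 is a construction of this kind. Its rate has the form of Costa's formula with total noise energy $4r/K$. Our model has no random channel, so Costa's converse does not apply. Lipschitz and curvature bounds are established tools for certifying robustness [9, 10].

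**Geometry and probability.** Our upper bound combines three classical ideas. The map $x\mapsto x+\tau\nabla f(x)$ is Minty's parametrization of a monotone operator [11]. Lemma 2 is an elementary relative of the Kneser–Poulsen theorem for continuous expansions [12]. The averaging in Lemma 3 follows Blichfeldt's argument for sphere packings [13]. The random keys use de Haan's representation of max-stable processes [14], which is closely related to the Poisson functional representation [15].

## 6 Conclusion

In the regimes studied here, and for small $r/\varepsilon$, each unit of the budget $Kd+\sqrt J$ supports approximately $\varepsilon^2/(8r)$ nats of user identity. For Gaussian data, (6) gives the first-order trade-off at every fixed margin ratio below $1/2$.

The results do not determine the capacity at positive rates, or the data term beyond log-concave distributions. They do not cover scores with concave kinks, which include general ReLU networks. Efficient constructions, and realizations of (9) within a fixed generator architecture, remain open.

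## 7 Broader Impact

Capacity bounds can help assess claims about how many users a provenance system distinguishes. The guarantees here concern perturbations of norm below $r$. They give no protection against larger edits or against forgery by someone who holds a key. Attribution also makes users traceable, which carries a privacy cost.

## A Proof of Proposition 1

**Lemma 1.** *Draw scores and models for $2N$ users at random. Suppose that, averaged over the draw, the event in (1) fails with probability at most $p_0$, and each user's event in (2) fails with probability at most $p_1$. If $p_0+p_1\le\delta/2$, then $N^*\ge N$.*

*Proof.* For some draw, the failure probability in (1) plus the users' mean failure probability in (2) is at most $\delta/2$. By Markov's inequality, at least $N$ users then have failure probability at most $\delta$. Deleting the other users preserves both requirements. □

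*Proof of Proposition 1.* Put $R_1=4r/(K\varepsilon)$ and $R^2=R_1^2+4r/K=R_1(R_1+\varepsilon)$. Then

$$K^2R^2=16\rho^2+4Kr\le1,\qquad\Gamma:=\Big(\frac{R_1+\varepsilon}{R}\Big)^d=\Big(1+\frac{K\varepsilon^2}{4r}\Big)^{d/2}.$$

Let $\eta=\delta/10$ and $N=\lfloor\eta\Gamma/(2\log(1/\eta))\rfloor$. We may assume $N\ge1$. Give $2N$ users independent homogeneous Poisson processes $Z_i$, each with mean $\eta/(2N)$ points in a ball of radius $R$. Define

$$f_i(x)=-r+\tfrac K2\max_{z\in Z_i}\big(R^2-\|x-z\|^2\big)_+.$$

Since $KR\le1$, we have $f_i\in\mathcal F_K$. Moreover, $f_i(x)\ge r$ if $\operatorname{dist}(x,Z_i)\le R_1$, and $f_i(x)=-r$ if $\operatorname{dist}(x,Z_i)\ge R$.

Obtain $X_i$ by moving $X$ a distance $\varepsilon$ toward the nearest point of $Z_i$, stopping if that point is reached. Then

$$\Pr[f_i(X_i)<r]\le e^{-\eta\Gamma/(2N)}\le\eta.$$

The point $X_i$ is independent of the other users' processes. The probability that one of them has a point within $R$ of $X_i$ is therefore at most $\eta$. The same bound applies to $X$ and all $2N$ processes. Lemma 1 now applies with $p_0=\eta$ and $p_1=2\eta$. □

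## B Useful lemmas

Let $f\in\mathcal F_K$. Call $w$ a *slope* of $f$ at $x$ if

$$f(z)\ge f(x)+\langle w,z-x\rangle-\tfrac K2\|z-x\|^2\quad\text{for all }z.\tag{10}$$

Equivalently, $w+Kx$ is a subgradient of $f+\frac K2\|\cdot\|^2$ at $x$. Slopes exist everywhere, and the Lipschitz condition gives $\|w\|\le1$.

Fix a finite set $E$ and a slope of $f$ at each of its points. For $g$ in an open Voronoi cell of $E$, let $x(g)$ be the nearest point of $E$, and let $w(g)$ be the chosen slope there. These cells cover $\mathbb R^d$ up to a null set. For $\tau\ge0$ with $\theta:=1-\tau K>0$, define

$$T(g)=g+\tau w(g)+\tau K\big(x(g)-g\big).\tag{11}$$

**Lemma 2.** *The map $T$ is injective and multiplies Lebesgue measure by $\theta^d$.*

*Proof.* On each cell, $T(g)=\theta g+\tau(w+Kx)$ with $w$ and $x$ constant. It remains to show that different cells have disjoint images. Let $g,g'$ lie in the cells of $x\ne x'$. The definition of the cells gives $\langle g-g',x-x'\rangle>0$. Monotonicity of subgradients gives

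$$\langle(w+Kx)-(w'+Kx'),x-x'\rangle\ge0.$$

Hence $\langle T(g)-T(g'),x-x'\rangle>0$. □

Now let $f_1,\dots,f_N\in\mathcal F_K$. For each $i$, take a finite set

$$E_i\subseteq\{x:f_i(x)\ge f_j(x)+2r\text{ for all }j\ne i\},\tag{12}$$

and define $T_i$ from $(f_i,E_i)$ using a common $\tau$.

**Lemma 3.** *Suppose that $y=T_a(g_a)$ for $L$ distinct users $a$, where $\operatorname{dist}(g_a,E_a)\le\varepsilon$. Let $w_a$ be the corresponding slopes, $\bar w$ their mean, and $v^2=L^{-1}\sum_a\|w_a-\bar w\|^2$. Then $v^2\le1-\|\bar w\|^2$, and*

$$2r\Big(1-\frac1L\Big)\le\theta\Big(|1-2\tau K|\,\varepsilon v-\tau v^2+\theta K\varepsilon^2\Big).\tag{13}$$

*If $\tau>0$, the right side is at most $\theta\varepsilon^2/(4\tau)$.*

*Proof.* The first claim follows from $\|w_a\|\le1$. Let $x_a\in E_a$ be the point nearest to $g_a$. For $a\ne b$, two applications of (10), together with (12), give

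$$\langle w_a-w_b,x_a-x_b\rangle+K\|x_a-x_b\|^2\ge f_a(x_a)-f_a(x_b)+f_b(x_b)-f_b(x_a)\ge4r.$$

Write $\operatorname{Cov}(w,x)=L^{-1}\sum_a\langle w_a-\bar w,x_a-\bar x\rangle$ and $\operatorname{Var}(x)=\operatorname{Cov}(x,x)$. Averaging over all ordered pairs yields

$$\operatorname{Cov}(w,x)+K\operatorname{Var}(x)\ge2r(1-1/L).$$

Put $e_a=x_a-g_a$, so that $\|e_a\|\le\varepsilon$. By (11), $x_a=y+\theta e_a-\tau w_a$. The left side therefore equals

$$\theta(1-2\tau K)\operatorname{Cov}(w,e)-\theta\tau v^2+\theta^2K\operatorname{Var}(e).$$

Using $\operatorname{Var}(e)\le\varepsilon^2$ and $|\operatorname{Cov}(w,e)|\le\varepsilon v$ proves (13). For the last claim, maximize over $v$ and use the identity $(1-2\tau K)^2+4\tau K\theta=1$. □

## C Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* With probability at least $\alpha$, the point $X$ lies within $\varepsilon$ of the set on the right of (12). That set has a countable dense subset. After an arbitrarily small increase in $\varepsilon$ and decrease in $\alpha$, we can therefore choose a finite $E_i$ with the same property. All the estimates below are continuous in these adjustments, so we suppress them.

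Let $G_i$ consist of the points $g$ in open Voronoi cells of $E_i$ that satisfy $\operatorname{dist}(g,E_i)\le\varepsilon$ and $\|\nabla U(g)\|\le S$. Then $P(G_i)\ge\alpha/2$.

Take $\tau=t/(1+Kt)$, so that $\theta=1/(1+Kt)$ and $\tau/\theta=t$. If a point belongs to $L$ of the sets $T_i(G_i)$, Lemma 3 gives

$$2r(1-1/L)\le\frac{\varepsilon^2}{4t}=\frac{2r}{1+\gamma}.$$

Thus $L\le(1+\gamma)/\gamma$, and consequently

$$\sum_iP(T_i(G_i))\le\frac{1+\gamma}{\gamma}.\tag{14}$$

For $g\in G_i$ we have $\|T_i(g)-g\|\le\tau(1+K\varepsilon)=\ell$. Hence

$$U(T_i(g))-U(g)\le\langle\nabla U(g),T_i(g)-g\rangle+\frac{\Lambda\ell^2}{2}\le S\ell+\frac{\Lambda\ell^2}{2}.\tag{15}$$

By Lemma 2,

$$P(T_i(G_i))\ge\frac\alpha2\,\theta^d\,e^{-S\ell-\Lambda\ell^2/2}.$$

Substituting this into (14) proves (4). □

*The variant in Section 4.* Here $K=0$ and $T_i(g)-g=\tau w(g)$. Choose every $w(g)$ among the $m$ slopes of the affine functions defining $f_i$. Inequality (15) then requires only that $\langle\nabla U(g),w\rangle\le S$ for those slopes. For $P=\mathcal N(0,\sigma^2I)$, this fails with probability at most $me^{-\sigma^2S^2/2}=\alpha/2$. Use this condition in the definition of $G_i$; the rest of the proof is unchanged.

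*Proof of Corollary 1.* The hypothesis of Proposition 1 holds eventually, because $\rho<1/4$ and $Kr\to0$. Since $K\varepsilon^2/r\to0$ and $K\varepsilon d\to\infty$, inequality (3) gives the lower bound.

For the upper bound, write $X=X_0+\sigma Z$ with $Z$ standard Gaussian. Then

$$\nabla U(x)=\sigma^{-1}\mathbb E[Z\mid X=x],\qquad\nabla^2U(x)=\sigma^{-2}\big(I-\operatorname{Cov}(Z\mid X=x)\big).$$

We may therefore take $\Lambda=\sigma^{-2}$ and, by Markov's inequality, $S=\sigma^{-1}\sqrt{2d/\alpha}$. For fixed $\gamma$ we have $\ell=O(\varepsilon)$, so the last three terms of (4) are $o(K\varepsilon d)$. Letting $\gamma\to0$ completes the proof. □

## D Analysis of the random keys

We use the following consequence of the Brascamp–Lieb variance inequality [16]. If a probability density $e^{-W}$ satisfies $\nabla^2W\succeq aI$ with $a>0$, then every locally Lipschitz $\psi$ satisfies

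$$\operatorname{Var}\psi\le a^{-1}\,\mathbb E\|\nabla\psi\|^2.\tag{16}$$

In Theorems 2 and 3, the function $h$ in (7) is strongly convex, and

$$\nabla^2h\preceq MI,\qquad M:=K+c\Lambda/\sqrt J.$$

Thus (16) applies to $\pi_x$ with $a=\beta/M$. For fixed $c,v>0$, condition (5) gives

$$M\varepsilon\to0,\qquad\beta\varepsilon\to\infty,\qquad M/\beta\to0.\tag{17}$$

Define

$$F(x)=\frac1\beta\log\int e^{\beta(\langle u,x\rangle-h^*(u))}du-\frac K2\|x\|^2,$$

and put $m=\nabla F$ and $V(x)=\operatorname{tr}\operatorname{Cov}(\pi_x)$. Differentiation and (16) give

$$m(x)=\mathbb E_{\pi_x}u-Kx,\qquad\nabla^2F+KI=\beta\operatorname{Cov}(\pi_x)\preceq MI.\tag{18}$$

Fix $x$ and change variables from $s$ to $y=\varphi_{u,s}(x)+b-F(x)$. The intensity of a key becomes $\pi_x(du)\,\beta e^{-\beta y}dy$. This has two consequences.

- The expected number of pieces with $\varphi(x)>a$ is $e^{\beta(F(x)-b-a)}$. In particular, (8) is almost surely finite at one point, and hence everywhere.
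- The highest piece at $x$ has $u\sim\pi_x$ and value $F(x)-b+Y/\beta$, where $\Pr[Y\le y]=\exp(-e^{-y})$.

**Lemma 4.** *Assume (5), with $c$ and $v$ fixed. Suppose there are numbers $F_0$ such that $(F(X)-F_0)/\varepsilon\to0$ in probability. Suppose also that, for constants $v_1>2\rho$ and $\zeta>0$,*

$$V(X)\ge v_1^2\qquad\text{and}\qquad\|m(X)\|^2+V(X)\le1-\zeta$$

*with probability tending to one. Then $\log N^*\ge(1-o(1))\,\beta(\varepsilon v_1-2r)$.*

*Proof.* Fix $0<\gamma<(v_1-2\rho)/2$ and set

$$b=F_0+\varepsilon v_1-r-\gamma\varepsilon,\qquad N=\big\lfloor e^{\beta(\varepsilon v_1-2r-2\gamma\varepsilon)}\big\rfloor.$$

Draw keys for $2N$ users. Probabilities and the notation $o_P$ refer to both $X$ and the keys.

Let $\varphi$ be user $i$'s highest piece at $X$. Its gradient there is $m(X)+\xi$. Conditionally on $X$, (16) and (18) give

$$\mathbb E\|\xi\|^2=V(X),\qquad\operatorname{Var}\|\xi\|\le M/\beta,\qquad\mathbb E\langle m(X),\xi\rangle^2\le\|m(X)\|^2M/\beta.$$

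By (17), it follows that $\|\xi\|=\sqrt{V(X)}+o_P(1)$ and $\langle m(X),\xi\rangle=o_P(1)$. Hence $\|\nabla\varphi(X)\|<1$ with probability tending to one. Also,

$$\varphi(X)=r-\varepsilon v_1+\gamma\varepsilon+o_P(\varepsilon),$$

which is below $-r$ with probability tending to one. On these two events, $\varphi$ is retained. At the output (9),

$$\varphi(X_i)=\varphi(X)+\varepsilon\|\xi\|+\varepsilon\frac{\langle m(X),\xi\rangle}{\|\xi\|}-\frac{K\varepsilon^2}{2}\ge r+\gamma\varepsilon-o_P(\varepsilon).$$

Therefore $f_i(X_i)\ge r$ with probability tending to one.

Next, (18) gives

$$F(X_i)\le F(X)+\varepsilon\frac{\langle m(X),\xi\rangle}{\|\xi\|}+\frac{M\varepsilon^2}{2}=F_0+o_P(\varepsilon).$$

At any fixed $x$ with $F(x)\le F_0+\gamma\varepsilon/2$, the expected number of pieces above $-r$ among $2N$ keys is at most

$$2Ne^{\beta(F(x)-b+r)}\le2e^{-\beta\gamma\varepsilon/2}\to0.$$

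Apply this bound at $X_i$, which is independent of the other users' keys, and at $X$, which is independent of all keys. Both failure probabilities in Lemma 1 tend to zero, so $N^*\ge N$ eventually. Finally, let $\gamma\to0$. □

## E Proof of Theorem 2

By translation, we may assume that $X$ has mean zero. Put $B=\varepsilon(Kd+\sqrt J)$. Under (5), $B\to\infty$ and $\Lambda/J\to0$. Since $\rho<1/2$ is fixed, $\mathcal C$ lies between two positive constant multiples of $B$.

The variable $\|\nabla U(X)\|^2=\|\Sigma^{-1}X\|^2$ has mean $J$ and variance $2\operatorname{tr}\Sigma^{-2}\le2\Lambda J$. Hence

$$\|\nabla U(X)\|/\sqrt J\to1\quad\text{in probability}.\tag{19}$$

**Lower bound.** Fix $v\in(2\rho,1)$ and $0<c<\sqrt{1-v^2}$, and let $H=KI+c\Sigma^{-1}/\sqrt J$. Then $\pi_x=\mathcal N(Hx,H/\beta)$, so

$$V(x)=\frac{\operatorname{tr}H}{\beta}=v^2,\qquad F(x)=\frac{c\,x^T\Sigma^{-1}x}{2\sqrt J}+\text{constant}.$$

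We have $\operatorname{Var}F(X)=c^2d/(2J)=o(\varepsilon^2)$, and (19) gives $\|m(X)\|\to c$ in probability. Lemma 4 with $v_1=v$ yields

$$\log N^*\ge(1-o(1))\frac{\varepsilon v-2r}{v^2}\big(Kd+c\sqrt J\big).$$

Along any subsequence on which $Kd/(Kd+\sqrt J)$ converges, we can choose fixed $v$ and $c$ that come arbitrarily close to the maximum in (6). This proves the lower bound.

**Upper bound.** We refine Appendix C by grouping slopes according to their alignment with $\nabla U$. Fix an integer $k\ge2$, and set $\gamma=1/k$ and $S=(1+\gamma)\sqrt J$. By (19), the sets $G_i$ of Appendix C eventually satisfy $P(G_i)\ge\alpha/2$.

On $G_i$, the quantity $\langle w(g),\nabla U(g)\rangle/S$ is at most 1 and does not depend on $\tau$. Partition its range into

$$(-\infty,\gamma],\ (\gamma,2\gamma],\ \dots,\ (1-\gamma,1].$$

For at least one interval, the corresponding subsets $G_i'\subseteq G_i$ satisfy $\sum_iP(G_i')\ge N\alpha\gamma/2$. Let $c_0+\gamma$ be the right endpoint of that interval, and define

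$$v_0=\sqrt{1-c_0^2},\qquad\tau=\max_{0<v\le v_0}\frac{(\varepsilon v-2(1-\gamma)r)_+}{v^2}.$$

Then $\tau\le\varepsilon^2/(4r)=O(\varepsilon)$, so $\tau K\to0$.

Suppose that $y=T_a(g_a)$ with $g_a\in G_a'$ for $L$ users. Since $\|y-g_a\|=O(\varepsilon)$, condition (5) gives $\|\nabla U(y)-\nabla U(g_a)\|=o(S)$. If $c_0>0$, it follows that

$$\langle\bar w,\nabla U(y)\rangle\ge(c_0-o(1))S,\qquad\|\nabla U(y)\|\le(1+o(1))S.$$

Thus $\|\bar w\|\ge c_0-o(1)$, which also holds trivially when $c_0=0$. The quantity $v$ in Lemma 3 is therefore at most $v_0+o(1)$. By (13) and the choice of $\tau$,

$$2r(1-1/L)\le\varepsilon v-\tau v^2+o(\varepsilon)\le2(1-\gamma)r+o(\varepsilon).$$

These estimates are uniform in $y$. Eventually $L\le2/\gamma$, and so $\sum_iP(T_i(G_i'))\le2/\gamma$.

On $G_i'$, the first inequality of (15) gives

$$U(T_i(g))-U(g)\le\tau S(c_0+\gamma+K\varepsilon)+O(\Lambda\varepsilon^2).$$

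Also, $-d\log\theta=(1+o(1))\tau Kd$. Applying Lemma 2 and summing over users gives

$$\log N\le\tau\big(Kd+c_0\sqrt J\big)+O(\gamma B)+o(B),$$

where the implied constant in $O(\gamma B)$ depends only on $\rho$.

If $\tau>0$, its defining maximum is attained at some $v\in[\rho,v_0]$. For this $v$, we have $c_0\le\sqrt{1-v^2}$ and $\tau=(\varepsilon v-2r)/v^2+O(\gamma\varepsilon)$. Whether or not $\tau>0$, we conclude that

$$\log N\le\mathcal C+O(\gamma B)+o(B).$$

Letting $k\to\infty$ completes the proof. □

## F Proof of Theorem 3

Put $\lambda=\Lambda/\kappa$. Integration by parts gives $J=\mathbb E\,\Delta U(X)\in[\lambda d,\Lambda d]$. Condition (5) therefore implies $d\to\infty$ and $\lambda\varepsilon^2\to\infty$. By (16),

$$\operatorname{Var}\|\nabla U(X)\|\le\Lambda^2/\lambda=o(J),$$

so (19) holds here as well.

**Upper bound.** Apply Theorem 1 with $S=(1+\gamma)\sqrt J$. We have $\ell=(1+o(1))t$ and $\Lambda\ell^2=o(\varepsilon\sqrt J)$. Letting $\gamma\to0$ gives the claimed bound.

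**Lower bound.** Choose

$$v=4\rho,\qquad\eta=v\sqrt\kappa<1/6,\qquad c=1-2\eta.$$

We verify the hypotheses of Lemma 4.

Write $\pi_x\propto e^{-W}$. The minimizer of $W$ is $u_0=\nabla h(x)$, and $\nabla^2W\succeq(\beta/M)I$. Integration by parts gives $\mathbb E_{\pi_x}\langle\nabla W(u),u-u_0\rangle=d$. Since $\Lambda d\le\kappa J$, it follows that

$$V(x)+\Big\|m(x)-\frac{c\nabla U(x)}{\sqrt J}\Big\|^2=\mathbb E_{\pi_x}\|u-u_0\|^2\le\frac{dM}{\beta}\le\eta^2.\tag{20}$$

By the triangle inequality and (19),

$$\sqrt{\|m(X)\|^2+V(X)}\le c+\eta+o_P(1)=1-\eta+o_P(1).$$

Equation (20) also gives $\mathbb E\|m(X)\|^2\le(c+\eta)^2\le1$. Hence (16) yields $\operatorname{Var}F(X)\le1/\lambda=o(\varepsilon^2)$.

It remains to bound $V(X)$ from below. By (18), integration by parts, and (20),

$$\beta\,\mathbb EV(X)=Kd+\mathbb E\langle m(X),\nabla U(X)\rangle\ge Kd+(c-\eta)\sqrt J.$$

Thus $\mathbb EV(X)\ge v^2(1-\eta/c)\ge v^2(1-2\eta)$.

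To prove concentration, let $a$ be a unit vector and $\xi=u-\mathbb E_{\pi_x}u$. Differentiating under the integral gives

$$\partial_aV(x)=\beta\operatorname{Cov}_{\pi_x}\big(\|\xi\|^2,\langle a,\xi\rangle\big).$$

By (16), the two variables on the right have variances at most $4MV(x)/\beta$ and $M/\beta$. Hence $|\partial_aV|\le2M\sqrt V$, so $\sqrt V$ is $M$-Lipschitz. Applying (16) to $P$ gives

$$\operatorname{Var}\sqrt{V(X)}\le\frac{M^2}{\lambda}=\frac{(M\varepsilon)^2}{\lambda\varepsilon^2}\to0.$$

Consequently $V(X)\ge v_1^2$ with probability tending to one, where $v_1=v(1-2\eta)>2\rho$.

Lemma 4 now applies, and

$$\beta(\varepsilon v_1-2r)\ge\frac{(1-2\eta)(Kd+\sqrt J)}{v^2}\cdot\frac{\varepsilon v}{2}(1-4\eta)\ge(1-6\eta)\frac{\varepsilon^2(Kd+\sqrt J)}{8r}.$$

Since $6\eta=24\rho\sqrt\kappa$, this is the claimed lower bound. □
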